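# Resonance and acceptable parameters for the Halpern-Lions-Reich-like iterative method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$ for a nonexpansive mapping $T$ with a fixed point, in a class of reflexive Banach spaces that contains all uniformly smooth spaces. Assuming $\sum\alpha_n=\infty$ and a non-concentration condition on the parameters, we prove strong convergence whenever the parameters do not resonate with the almost periodic orbits of $T$. If the space is also strictly convex, this criterion is necessary. We then determine, with no non-concentration assumption, all parameters that are acceptable in $\ell^p$, $1<p<\infty$. The answer depends on whether $p$ is an even integer.

**Key Words and Phrases:** Halpern-Lions-Reich-like algorithm, nonexpansive mapping, acceptable parameters, almost periodic point, uniformly smooth Banach space.

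**2020 Mathematics Subject Classification:** 47H09, 47J26, 47H10, 47A35, 46B04.

## 1. Introduction

In 1967, Halpern [10] proposed to approximate a fixed point of a nonexpansive self-mapping $T$ of a closed convex subset $C$ of a Hilbert space by the recursion
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0,\tag{1.1}$$
with $u,x_0\in C$. He called $\{\alpha_n\}\subset(0,1)$ acceptable when (1.1) converges strongly to a fixed point for all such data with $Fix(T)\ne\emptyset$, and he showed that an acceptable sequence satisfies

(H1) $\alpha_n\to0$,

(H2) $\sum_n\alpha_n=\infty$.

These two conditions are not sufficient (see Suzuki [24]). They become sufficient when any one of the following is added:

(L1) $\alpha_{n+1}-\alpha_n=o(\alpha_{n+1}^2)$ (Lions [16]),

(W1) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ (Wittmann [26]),

(X1) $\alpha_{n+1}-\alpha_n=o(\alpha_{n+1})$ (Xu [27]).

Banach space versions are due to Reich [20], Shioji and Takahashi [22] and Xu [27]. The limit is $Qu$, where $Q$ is the sunny nonexpansive retraction onto $Fix(T)$.

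Al-Rumaih, Chebbi and Xu [1] considered the Halpern-Lions-Reich-like algorithm
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n,\qquad n\ge0.\tag{1.2}$$
Here and throughout, $\alpha_n\in[0,1)$, $\beta_n,\gamma_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$. Their main theorem gives $x_n\to Qu$ in uniformly smooth spaces under (H1), (H2) and $\beta_n\to\beta\in(0,1)$.

Closely related theorems for averaged mappings were obtained by Chidume and Chidume [3] and Suzuki [23], in spaces with a uniformly Gâteaux differentiable norm. Sangago [21] treated parameters of bounded variation with $\beta_n\to0$. For recent Hilbert space results, see Kanzow and Shehu [14] and Dumitru and Leuştean [8]. The parameter conditions in these works either keep (1.2) uniformly averaged or restrict the variation of the parameters. The problem of finding necessary and sufficient conditions for acceptability is recorded as open in [1].

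We express our conditions through the polynomials
$$P_0=0,\qquad P_{n+1}(z)=\alpha_n+(\beta_n+\gamma_nz)P_n(z),\qquad P_n(z)=\sum_{j\ge0}\mu_n(j)z^j.\tag{1.3}$$
We regard $\mu_n$ as a measure on the nonnegative integers. Its mass is $P_n(1)=1-\prod_{k<n}(1-\alpha_k)$.

This paper has two aims. The first is a convergence criterion for an individual mapping. Let $\Sigma(T)$ be the set of frequencies $\lambda\ne1$ of the almost periodic orbits of $T$. Assume (H2) and a condition (N), which prevents $\mu_n$ from concentrating on sets of uniformly small density. For a class of reflexive spaces containing all uniformly smooth spaces, Theorem 3.3 shows that $x_n\to Qu$ provided
$$P_n(\lambda)\to0\qquad\text{for all }\lambda\in\Sigma(T).$$
If the space is also strictly convex, this condition is necessary for convergence from all anchors and starting points, and the iterates are relatively compact even when it fails. The theorem contains the main theorem of [1], and in these spaces it covers (L1), (W1), (X1) and the conditions of [3, 21, 23]. It does not address nonreflexive spaces.

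The second aim is to solve the acceptability problem in $\ell^p$. Call the parameters *acceptable for $X$* if $x_n\to Qu$ for every closed convex $C\subset X$, every nonexpansive $T:C\to C$ with a fixed point, and all $u,x_0\in C$. Theorem 4.5 determines the acceptable parameters for every $\ell^p$, $1<p<\infty$, without assuming (N). If $p$ is not an even integer, they are exactly those for which
$$\mu_n(i+N\mathbb Z)\to1/N\qquad\text{for all }N\ge1,\ i\in\mathbb Z.$$
If $p$ is even, the condition is (H2) together with $P_n(\lambda)\to0$ for every unimodular $\lambda\ne1$. For example, (1.1) with $\alpha_n=(2+\cos n)/(n+4)$ always converges in $\ell^3$, but it can diverge in $\ell^2$ and in $\ell^4$.

We use the minimization of asymptotic distance functions, which goes back to [20, 25]. The connection between Euclidean planes and aperiodic behaviour is known in finite dimensions from Lyubich [17] and Lemmens and van Gaans [15]. Lemma 4.4 can be viewed as a nonlinear relative of the Blum-Hanson theorem of Müller and Tomilov [18] for $\ell^p$.

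## 2. Preliminaries

Let $X$ be a real Banach space with normalized duality map $J$, and let $\mathbb T$ be the unit circle. A Banach space has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. Our standing assumption is:

(G) $X$ is reflexive, its norm is uniformly Gâteaux differentiable, and $L^2(m;X)$ has the fixed point property for every probability measure $m$.

Every uniformly smooth space satisfies (G), because $L^2(m;X)$ is then uniformly smooth and Baillon's theorem [2] applies. According to the preprint [19], reflexivity alone implies the fixed point property, which would make the last clause of (G) redundant. We do not use that result.

Throughout, $C\subset X$ is closed and convex, and $T:C\to C$ is nonexpansive with $Fix(T)\ne\emptyset$. We put
$$s_n=\sum_{k<n}\alpha_k,\qquad d_n=\min\{\beta_n,\gamma_n\},\qquad M_n=\frac{\beta_nI+\gamma_nT}{1-\alpha_n}.$$
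Thus $M_n$ is nonexpansive and $x_{n+1}=\alpha_nu+(1-\alpha_n)M_nx_n$.

**Theorem 2.1** [20, 25] *For $u\in C$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in Fix(T)$. Moreover, $\langle u-Qu,J(y-Qu)\rangle\le0$ for all $y\in Fix(T)$.*

**Lemma 2.2** [27] *Assume (H2). Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n+\varepsilon_n$, where $\limsup\delta_n\le0$ and $\sum|\varepsilon_n|<\infty$. Then $a_n\to0$.*

**Lemma 2.3** *In any normed space, if $C$ is bounded and $n<k$, the sequence (1.2) satisfies*
$$\|x_k-Tx_k\|\le\operatorname{diam}C\,\Big[2(s_k-s_n)+\Big(\sum_{i=n}^{k-1}d_i\Big)^{-1/2}\Big].$$

**Proof.** Let $y_n=x_n$ and $y_{i+1}=M_iy_i$. Then $\|x_k-y_k\|\le(s_k-s_n)\operatorname{diam}C$. With $\theta_i=\gamma_i/(1-\alpha_i)$, the theorem of Cominetti, Soto and Vaisman [4] states that
$$\|y_k-Ty_k\|\le\operatorname{diam}C\,\Big(\pi\sum_{i=n}^{k-1}\theta_i(1-\theta_i)\Big)^{-1/2}.$$
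It remains to note that $\theta_i(1-\theta_i)\ge d_i/2$. $\square$

**Lemma 2.4** *If $C$ is bounded and $\varphi:C\to\mathbb R$ is convex and continuous with $\varphi\circ T\le\varphi$, then $\varphi$ attains its minimum at a fixed point of $T$.*

**Proof.** The set of minimizers is nonempty, bounded, closed, convex and $T$-invariant. $\square$

A sequence $(a_k)_{k\in\mathbb Z}$ in a Banach space is *almost periodic* if its translates are totally bounded in the supremum norm. We use the following standard facts [5].

- The almost periodic sequences are those of the form $a_k=\xi(ke)$, where $\xi$ is continuous on a compact metrizable abelian group in which $\{ke:k\ge0\}$ is dense.
- For each $\varepsilon>0$, the set of $l$ with $\sup_k\|a_{k+l}-a_k\|<\varepsilon$ has bounded gaps.
- For $\lambda\in\mathbb T$, the limit $\hat a(\lambda)=\lim_NN^{-1}\sum_{k=0}^{N-1}\lambda^{-k}a_k$ exists in the complexified space. The sequence is a uniform limit of finite sums $\sum\operatorname{Re}(\lambda^kw_\lambda)$ that involve only $\lambda$ with $\hat a(\lambda)\ne0$.

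A point $a\in C$ is *almost periodic* if $T^ka=a_k$, $k\ge0$, for such a sequence. These points form a closed $T$-invariant set $A\supset Fix(T)$. We define
$$\Sigma(T)=\{\lambda\in\mathbb T\setminus\{1\}:\hat a(\lambda)\ne0\text{ for some }a\in A\}.$$
The argument for the next lemma is classical; compare [6].

**Lemma 2.5** *If $X$ is strictly convex, then $A$ is convex and $T$ is an affine isometry on $A$.*

**Proof.** For $a,b\in A$, the sequence $\|T^ka-T^kb\|$ is almost periodic and nonincreasing, hence constant. By strict convexity, a nonexpansive mapping that preserves the distance between two points is affine on the segment joining them. Thus $T^k((1-t)a+tb)=(1-t)T^ka+tT^kb$ for $t\in[0,1]$. $\square$

**Lemma 2.6** (Jacobs, de Leeuw and Glicksberg; see [9, Chapter 16]) *Let $U$ be a surjective linear isometry of a reflexive space $Y$. The weak operator closure of $\{U^k:k\ge0\}$ contains a projection $\Pi$ such that, for all $y\in Y$ and $\phi\in Y^*$, the sequence $(U^k\Pi y)$ is almost periodic and*
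$$\frac1N\sum_{k=0}^{N-1}|\langle U^k(y-\Pi y),\phi\rangle|\to0.$$

A family $\mathcal E$ of sets of nonnegative integers will be called *thin* if
$$\lim_{N\to\infty}\ \sup_{E\in\mathcal E,\ i\ge0}\frac{|E\cap[i,i+N)|}{N}=0.$$
Our main tool says that any point can be replaced by an almost periodic point which is nearly as close to every orbit, except at a thin family of times.

**Lemma 2.7** *Let $C$ be bounded and separable, and let $v\in C$. There is $a\in A$ such that, for every $\varepsilon>0$, the sets*
$$E_\varepsilon(y,L)=\{0\le j\le L:\ \|T^{L-j}y-a\|>\|T^{L-j}y-v\|+\varepsilon\},\qquad y\in C,\ L\ge0,\tag{2.1}$$
*form a thin family. Moreover, $\|b-a\|\le\|b-v\|$ for all $b\in A$.*

**Proof.** 1. *A compact dynamical system.* Let $\Omega$ consist of all sequences $\omega=(\psi_k)_{k\in\mathbb Z}$ of convex $1$-Lipschitz functions $C\to[0,\operatorname{diam}C]$ with $\psi_{k+1}\circ T\le\psi_k$. With pointwise convergence, $\Omega$ is compact and metrizable, and the shift $(\sigma\omega)_k=\psi_{k+1}$ is a homeomorphism.

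Take a dense sequence $(\mathbb P_i)_{i\ge1}$ in the set of invariant probability measures and put $\mathbb P=\sum2^{-i}\mathbb P_i$. An open $\mathbb P$-null set is then null for every invariant probability measure.

On $L^2(\mathbb P)$ let $Vf=f\circ\sigma^{-1}$, and for $y\in C$ define $H(y)\in L^2(\mathbb P)$ by $H(y)(\omega)=\psi_0(y)$. Then $H(Ty)\le VH(y)$. If $y_i\to y$ weakly, weak lower semicontinuity and dominated convergence give
$$\|(H(y)-H(y_i))^+\|_2\to0.\tag{2.2}$$

2. *There are $v_2\in C$ and $g\in L^2(\mathbb P)$ such that $(V^kg)$ is almost periodic and $H(v_2)\le g\le H(v)$.* Let $\Pi$ be the projection of Lemma 2.6 for $V$. It is contractive, hence orthogonal. Since $L^2(\mathbb P)$ is separable, $V^{k_i}\to\Pi$ in the weak operator topology for some $k_i\ge0$. Taking adjoints gives $V^{-k_i}\to\Pi$.

Passing to subsequences, we may assume that $T^{k_i}v\to v_1$ and $T^{k_i}v_1\to v_2$ weakly. By (2.2),
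$$V^{-k_i}H(v_1)\le H(v)+o(1),\qquad H(v_2)\le V^{k_i}H(v_1)+o(1),$$
with errors tending to zero in $L^2(\mathbb P)$. Taking weak limits proves the claim with $g=\Pi H(v_1)$.

3. *Construction of $a$.* Write $V^kg=g_{ke}$, where $\theta\mapsto g_\theta$ is continuous on a compact metrizable abelian group $G$ and $\{ke:k\ge0\}$ is dense. Equip $G$ with its Haar probability measure. The function
$$\Phi(\theta,y)=\|(H(y)-g_\theta)^+\|_2$$
is continuous, is convex in $y$, and satisfies $\Phi(\theta+e,Ty)\le\Phi(\theta,y)$. In particular, $\Phi(ke,T^kv_2)=0$ for $k\ge0$.

Let $\mathcal D_i$ be the set of $C$-valued $\xi\in L^2(G;X)$ with $\Phi(\theta,\xi(\theta))\le1/i$ almost everywhere. It is bounded, closed and convex. By compactness of $G$, it contains a simple function with values among the points $T^kv_2$. Since $L^2(G;X)$ is reflexive, $\mathcal D=\bigcap_i\mathcal D_i$ is nonempty. The nonexpansive mapping $\xi\mapsto T\xi(\cdot-e)$ leaves $\mathcal D$ invariant. By (G), there is $\xi$ such that
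$$\xi(\theta+e)=T\xi(\theta),\qquad\Phi(\theta,\xi(\theta))=0\tag{2.3}$$
almost everywhere.

For $\eta\in G$, the function $\theta\mapsto\|\xi(\theta+\eta)-\xi(\theta)\|$ does not increase under the ergodic rotation by $e$. It is therefore almost everywhere equal to the constant $\|\xi(\cdot+\eta)-\xi\|_{L^2}$, which tends to zero as $\eta\to0$. Hence the convolutions of $\xi$ with a continuous approximate identity converge to $\xi$ in $L^\infty$. We may thus take $\xi$ continuous, and then (2.3) holds everywhere. The point $a=\xi(0)$ is almost periodic, and $H(a)\le g\le H(v)$.

4. *Conclusion.* The continuous function $f(\omega)=(\psi_0(a)-\psi_0(v))^+$ vanishes $\mathbb P$-almost everywhere, so its integral is zero for every invariant probability measure. Limits of empirical measures of longer and longer orbit segments are invariant. Consequently, $N^{-1}\sum_{k<N}f\circ\sigma^k\to0$ uniformly on $\Omega$.

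Apply this to the shifts of the element of $\Omega$ given by $\psi_k=\|T^ky-\cdot\|$ for $k\ge0$ and $\psi_k\equiv\operatorname{diam}C$ for $k<0$. This proves thinness. Finally, if $\|b-a\|>\|b-v\|$ for some $b\in A$, then for small $\varepsilon$ the sets $E_\varepsilon(b,L)$ have uniformly bounded gaps in $[0,L]$, contrary to thinness. $\square$

## 3. Convergence of the Halpern-Lions-Reich-like Algorithm

Our non-concentration condition on the measures in (1.3) is:

(N) $\sup_{E\in\mathcal E}\mu_n(E)\to0$ for every thin family $\mathcal E$.

We shall use it only through two consequences.

(N0) $\max_j\mu_n(j)\to0$.

(D) For every bounded, separable, closed, convex, $T$-invariant set $C_0\subset C$ and every $v\in C_0$, there is an almost periodic $a\in C_0$ such that the sets (2.1) satisfy $\sup_{y\in C_0,\,L\ge0}\mu_n(E_\varepsilon(y,L))\to0$ for each $\varepsilon>0$.

The first follows because the singletons form a thin family, and the second follows from Lemma 2.7. Since $\alpha_n\le\mu_{n+1}(0)$, condition (N0) implies (H1).

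Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. The next lemma provides simple tests for (N).

**Lemma 3.1** *Assume (H2), and suppose that one of the following holds.*

(a) *$\alpha_n=o(\beta_n\gamma_n)$.*

(b) *$B^{-1}\gamma_nc_n\le\alpha_n\le B\gamma_nc_n$ for large $n$, where $B\ge1$, $0\le c_n\to0$, and either $\sum|c_{n+1}-c_n|<\infty$ or $c_{n+1}-c_n=o(\alpha_n)$.*

*Then (N) holds. In case (a), and in case (b) with $B=1$, we also have $P_n(\lambda)\to0$ for all $\lambda\in\mathbb T\setminus\{1\}$.*

**Proof.** Averaging $N$ successive translates of $\mu_n$ gives
$$\mu_n(E)\le N\|(1-z)P_n\|_1+P_n(1)\sup_i\frac{|E\cap[i,i+N)|}N.\tag{3.1}$$
Thus $\|(1-z)P_n\|_1\to0$ implies both conclusions.

(a) For the right shift on $\{x\in\ell^1:x\ge0,\ \|x\|\le1\}$, with $u=(1,0,\dots)$ and $x_0=0$, we have $x_k=\mu_k$. Given $\eta>0$ and a large $k$, choose $n$ with $\eta\le s_k-s_n\le2\eta$. Then $\sum_{i=n}^{k-1}d_i\to\infty$, so Lemma 2.3 gives $\limsup\|(1-z)P_k\|_1\le8\eta$.

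(b) Starting from $\tilde P_{n_0}=P_{n_0}$ with $n_0$ large, define $\tilde P_{n+1}=\gamma_nc_n+(\beta_n+\gamma_nz)\tilde P_n$. Then $B^{-1}\tilde P_n\le P_n\le B\tilde P_n$ coefficientwise. The polynomials $R_n=(1-z)\tilde P_n-c_n$ satisfy
$$R_{n+1}=(\beta_n+\gamma_nz)R_n+(1-\alpha_n)c_n-c_{n+1}.$$
Lemma 2.2 yields $\|R_n\|_1\to0$, and hence $\|(1-z)\tilde P_n\|_1\to0$. Now apply (3.1) to $\tilde P_n$. $\square$

Case (a) includes the parameters of [1, 3, 23]. Case (b) with $B=1$ and $c_n=\alpha_n/\gamma_n$ includes (L1), (W1), (X1), each together with (H1), and the parameters of [21]. Case (b) also allows irregular parameters: $\alpha_n$ may oscillate arbitrarily between two positive multiples of a decreasing nonsummable null sequence, with any $\beta_n$ such that $\limsup\beta_n<1$.

The following example shows that (N) cannot in general be weakened to (N0) in our theorem.

**Example 3.2** Let $\theta=\sum_{k\ge2}\epsilon_k/k!$, where the $\epsilon_k$ are independent and uniform on $\{0,1\}$. Let $T$ be multiplication by $e^{2\pi\mathrm i\theta}$ on complex $L^2$, regarded as a real space. The law of $\theta$ has no atoms, so $Fix(T)=\{0\}$ and $\Sigma(T)=\emptyset$. Since $k!\theta$ is within $1/k$ of an integer, $T^{k!}\to I$.

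Take $\beta_n=0$, $\alpha_{k!}=1/k$ for $k\ge2$, and $\alpha_n=0$ otherwise. Then (H2) and (N0) hold. The vectors $\zeta_n=T^{1-n}x_n$ satisfy $\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_nT^{-n}u$, so $\zeta_n\to u$ by Lemma 2.2. Hence $\|x_n\|\to\|u\|$, and $x_n$ does not converge to the fixed point when $u\ne0$.

Our main convergence result is as follows.

**Theorem 3.3** *Let $X$ be uniformly smooth or, more generally, satisfy (G). Let $C\subset X$ be closed and convex, and let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Assume (H2) and (N), and let $\{x_n\}$ be generated by (1.2).*

(i) *If*
$$P_n(\lambda)\to0\qquad\text{for every }\lambda\in\Sigma(T),\tag{3.2}$$
*then $x_n\to Qu$ strongly for all $u,x_0\in C$.*

(ii) *If $X$ is strictly convex, then $\{x_n\}$ is relatively compact and its cluster points are almost periodic, whether or not (3.2) holds.*

(iii) *If $X$ is strictly convex and $\{x_n\}$ converges strongly to a fixed point for all $u,x_0\in C$, then (3.2) holds.*

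*The same conclusions hold with (N) replaced by (N0) and (D).*

**Proof.** We first prove (i) and (ii) together. Replace $C$ by the smallest closed convex $T$-invariant set containing $u$, $x_0$ and $q=Qu$. This set is separable and lies in a ball about $q$. After rescaling, $\operatorname{diam}C\le1$.

Put $Z=Fix(T)$ in case (i) and $Z=A$ in case (ii). For $a\in Z$, let $K_a$ be the closed convex hull of the orbit of $a$. It is a compact subset of $Z$, invariant under every $M_n$; in case (ii) this follows from Lemma 2.5. Hence
$$\operatorname{dist}(x_k,K_a)\le\operatorname{dist}(x_n,K_a)+s_k-s_n,\qquad n\le k.\tag{3.3}$$

Fix a free ultrafilter $\mathcal U$ on the positive integers. In Steps 1–5 we show that
$$\inf_{a\in Z}\lim_{m\to\mathcal U}\|x_m-a\|=0.\tag{3.4}$$
In these steps, an unmarked $\lim$ is taken along $\mathcal U$, "for most $m$" means for all $m$ in some member of $\mathcal U$, and dependence on $m$ is often suppressed. Suppose that (3.4) fails.

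1. *Choice of a comparison set.* Since $\alpha_n\to0$ and $s_n\to\infty$, for each $\tau\in\mathbb R$ there are integers $n_m(\tau)$ with $s_{n_m(\tau)}-s_m\to\tau$. We take $n_m(0)=m$. Define
$$\Delta(\tau)=\inf_{a\in Z}\lim\|x_{n_m(\tau)}-a\|=\inf_{a\in Z}\lim\operatorname{dist}(x_{n_m(\tau)},K_a).$$
Then $0\le\Delta\le1$ and $\Delta(0)>0$. By (3.3), $\Delta(\tau)-\tau$ is nonincreasing, so $\Delta$ is differentiable almost everywhere and
$$\Delta(\tau_2)-\Delta(\tau_1)\le\int_{\tau_1}^{\tau_2}\Delta',\qquad\tau_1<\tau_2.$$
If $\Delta'\le-\Delta/4$ almost everywhere, this gives $\Delta(\tau)\ge\Delta(0)(1+|\tau|/4)$ for $\tau<0$, which is impossible. We can therefore fix a point of differentiability $\tau$ with
$$r:=\Delta(\tau)>0,\qquad\Delta'(\tau)>-r/4.$$

We claim that some $K=K_a$, $a\in Z$, satisfies
$$\limsup_{\tau'\downarrow\tau}\ \lim\operatorname{dist}(x_{n_m(\tau')},K)\le r.\tag{3.5}$$
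In case (ii), $Z$ is weakly compact and convex, so the infimum defining $\Delta(\tau)$ is attained. Then (3.3) gives (3.5).

In case (i), let $\Psi_\eta(y)$ be the supremum of $\lim\|x_{k_m}-y\|$ over all sequences $(k_m)$ with $\tau<\lim(s_{k_m}-s_m)<\tau+\eta$. Put $\Psi=\inf_{\eta>0}\Psi_\eta$. This function is convex and $1$-Lipschitz, and $\inf\Psi\le r$ by (3.3). For $n<k$ and $\pi_i=\beta_{i+1}\cdots\beta_{k-1}$, we have
$$x_k=\pi_{n-1}x_n+\sum_{i=n}^{k-1}\pi_i(\alpha_iu+\gamma_iTx_i),\qquad\pi_{n-1}(s_k-s_n)\le\sum_{i=n}^{k-1}\pi_i\alpha_i\le\mu_k(0).$$
Consequently, if $s_k>s_n$,
$$\|x_k-Ty\|\le\max_{n\le i<k}\|x_i-y\|+\mu_k(0)\Big(1+\frac1{s_k-s_n}\Big).$$
Apply this with $k=k_m$ and $n=n_m(\tau')$, where $\tau<\tau'<\lim(s_{k_m}-s_m)$. By (N0) we obtain $\Psi_\eta\circ T\le\Psi_\eta$, and so $\Psi\circ T\le\Psi$. Lemma 2.4 gives a fixed point $a$ with $\Psi(a)\le r$. This proves (3.5).

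2. *Moving towards the anchor reduces the average distance.* The set $u-K$ is compact. By uniform Gâteaux differentiability, there is $t\in(0,1)$ such that
$$\|x-th\|\le\|x\|-t\frac{\langle h,Jx\rangle}{\|x\|}+\frac{tr}4\qquad\text{for }h\in u-K,\quad r/2\le\|x\|\le1.\tag{3.6}$$
By Step 1, we can choose $0<\delta<tr/100$ and then $\tau'>\tau$ so that
$$\lim\operatorname{dist}(x_{n_m(\tau')},K)\le r+\delta r/8,\qquad\Delta(\tau'+\delta)\ge r-\delta r/4.$$
Put $n'=n_m(\tau')$, $n''=n_m(\tau'+\delta)$ and $W=[n',n'')$. Then $\sum_{k\in W}\alpha_k\to\delta$. By (3.3),
$$\lim\|x_{k_m}-a\|\ge r-2\delta\qquad\text{whenever }a\in Z\text{ and }n'\le k_m\le n''.\tag{3.7}$$
We shall contradict (3.7).

Let $b_{n'}$ be a point of $K$ nearest to $x_{n'}$. Define $b_{k+1}=M_kb_k\in K$ and $e_k=\|x_k-b_k\|$. We have
$$\lim e_{n'}\le r+\delta r/8,\qquad\lim e_{n''}\ge r-\delta r/4,\qquad e_{k+1}\le e_k+\alpha_k.$$
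Thus $|e_k-r|\le2\delta$ throughout $[n',n'']$ for most $m$. The identity
$$x_{k+1}-b_{k+1}=(1-\alpha_k)(M_kx_k-M_kb_k)+\alpha_k(u-b_{k+1})$$
gives
$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_kf_k,\qquad f_k=\frac{\langle u-b_{k+1},J(x_{k+1}-b_{k+1})\rangle}{e_{k+1}}.$$
Summing over $W$, we find
$$\lim\sum_{k\in W}\alpha_kf_k\ge-3\delta r/8+\delta(r-2\delta)\ge\delta r/2.$$
Now put
$$v_k=(1-t)b_{k+1}+tu,\qquad\rho_k=\|x_{k+1}-v_k\|,\qquad R=r-20\delta.$$
All the $v_k$ lie in the fixed compact set $(1-t)K+tu$. By (3.6), $\rho_k\le r+2\delta-tf_k+tr/4$. Since $tr/4>25\delta$, it follows that
$$\lim\sum_{k\in W}\alpha_k(R-\rho_k)\ge3\delta^2.\tag{3.8}$$

3. *There is $c>0$ such that, for most $m$, some interval $I=[n,l)\subset W$ satisfies*
$$\sum_{k\in I}d_k\le\delta,\qquad\sum_{k\in I}\alpha_k(R-\rho_k)\ge c.\tag{3.9}$$
Call $k\in W$ *low* if $\rho_k<R$. Low indices exist for most $m$, by (3.8). Choose one for which $\|x_{k+1}-Tx_{k+1}\|$ is least. If this residual had limit zero, the function $\psi(y)=\lim\|x_{k+1}-y\|$ would satisfy $\psi\circ T\le\psi$ and $\psi(\lim v_k)\le R$. Lemma 2.4 would then contradict (3.7). Hence there is $\varepsilon>0$ such that, for most $m$, every low $k$ satisfies $\|x_{k+1}-Tx_{k+1}\|\ge\varepsilon$.

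Cut $W$ into intervals on each of which $\sum\alpha_k\le\varepsilon/4$, their number being bounded independently of $m$. From each interval delete the indices after its last low index, or all its indices if none is low. This does not decrease the sum in (3.8). By Lemma 2.3, each remaining interval satisfies $\sum d_k\le4/\varepsilon^2$.

From such an interval, repeatedly remove a maximal initial interval with $\sum d_k\le\delta$, together with the next index. The interval is exhausted after at most $1+4/(\varepsilon^2\delta)$ rounds. The single indices so removed contribute $o(1)$ to (3.8), because $\alpha_k\to0$. One of the boundedly many other pieces therefore satisfies (3.9).

4. *On $I$, the iterates are close to an orbit of $T$.* Let $w=\sum_{k\in I}\alpha_k$, so that $c\le w\le2\delta$ for most $m$. Put
$$\kappa_k=|\{i\in[n,k):\gamma_i>\beta_i\}|,\qquad L=\kappa_l,\qquad y_j=T^jx_n.$$
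The point $x_{i+1}$ is within $\alpha_i+d_i$ of $Tx_i$ if $\gamma_i>\beta_i$, and within the same distance of $x_i$ otherwise. Hence
$$\|x_k-y_{\kappa_k}\|\le3\delta,\qquad n\le k\le l.\tag{3.10}$$
Let $\nu$ be the probability measure on $[0,L]$ obtained by placing mass $\alpha_k/w$ at $L-\kappa_{k+1}$ for each $k\in I$. Define $\nu'$ by
$$w\sum_j\nu'(j)z^j=\sum_{k\in I}\alpha_k\prod_{i=k+1}^{l-1}(\beta_i+\gamma_iz)=P_l(z)-P_n(z)\prod_{i\in I}(\beta_i+\gamma_iz).\tag{3.11}$$
The larger coefficient of $\beta_i+\gamma_iz$ is $1-\alpha_i-d_i$. The $\|\cdot\|_1$-distance of this factor from the corresponding monomial, $1$ or $z$, is $\alpha_i+2d_i$. Therefore
$$\mu_l\ge w\nu'\ge(1-3\delta)w\nu\ge\frac c2\nu,\qquad\|\nu-\nu'\|_1\le4\delta.\tag{3.12}$$

5. *The contradiction.* Consider first case (ii). Take a finite $\delta$-net of $(1-t)K+tu$. For each point $v$ of the net, let $a(v)\in A$ be given by (D). By (3.12), the union of the corresponding sets $E_\delta(x_n,L)$ has $\nu$-measure tending to zero. By (3.9), the low indices in $I$ have total $\alpha$-weight at least $c$. So, for most $m$, there is a low $k\in I$ with $L-\kappa_{k+1}$ outside that union.

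Choose $v$ in the net with $\|v-v_k\|\le\delta$. Using (3.10) twice, we get
$$\|x_{k+1}-a(v)\|\le\|y_{\kappa_{k+1}}-v\|+4\delta\le R+8\delta.$$
The same $v$ occurs for most $m$, and this contradicts (3.7).

Consider now case (i). Here $K$ is a singleton, so all the $v_k$ equal one point $v$. Let $a$ be the almost periodic point given by (D) for $v$, let $(a_j)_{j\in\mathbb Z}$ be its orbit, and put $\bar a=\hat a(1)\in C$. By (3.9) and (3.10), $\sum_j\nu(j)\|y_{L-j}-v\|\le R+3\delta$. Thus (D) and (3.12) give
$$\lim\sum_j\nu(j)\|y_{L-j}-a\|\le R+4\delta.$$
By (N0) and (3.12), $\max_j\nu(j)\to0$; in particular, $L\to\infty$. Fix $i\ge0$. For $i\le j\le L$ we have $\|y_{L-i}-a_{j-i}\|\le\|y_{L-j}-a\|$. Hence
$$\lim\Big\|y_{L-i}-\sum_j\nu(j)a_{j-i}\Big\|\le R+4\delta.$$
By (3.2) and (3.11), $\sum_j\nu'(j)\lambda^j\to0$ for every $\lambda\in\Sigma(T)$. The sequence $(a_j-\bar a)$ is a uniform limit of trigonometric sums with frequencies in $\Sigma(T)$, and $\|\nu'\|_1\le1$. Therefore $\sum_j\nu'(j)(a_{j-i}-\bar a)\to0$. In view of (3.12),
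$$\lim\|y_{L-i}-\bar a\|\le R+8\delta\qquad\text{for every }i\ge0.$$

The function $\varphi(y)=\limsup_{i\to\infty}\lim\|y_{L-i}-y\|$ is convex and continuous, and $\varphi\circ T\le\varphi$. By Lemma 2.4, some fixed point $q'$ has $\varphi(q')\le R+8\delta$. Since $\|y_L-q'\|\le\|y_{L-i}-q'\|$, (3.10) yields
$$\lim\|x_l-q'\|\le R+11\delta=r-9\delta.$$
This again contradicts (3.7), and (3.4) is proved.

6. *Proof of (i) and (ii).* By (3.4) and completeness of $Z$, the sequence $\{x_n\}$ converges to a point of $Z$ along every free ultrafilter. It is therefore relatively compact, with all cluster points in $Z$. This proves (ii).

In case (i), Theorem 2.1 and the norm-to-weak* continuity of $J$ now give $\limsup_n\langle u-q,J(x_n-q)\rangle\le0$. The subdifferential inequality for $\|\cdot\|^2$ gives
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u-q,J(x_{n+1}-q)\rangle.$$
By Lemma 2.2, $x_n\to q$.

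7. *Proof of (iii).* Return to the original set $C$. Let $\lambda\in\Sigma(T)$, and take $u\in A$ with $\hat u(\lambda)\ne0$ and $x_0\in Fix(T)$. By Lemma 2.5, the iterates stay in $A$, and $b\mapsto\hat b(\lambda)$ is affine and continuous on $A$. This map vanishes on $Fix(T)$ and satisfies $\widehat{Tb}(\lambda)=\lambda\hat b(\lambda)$. Comparing (1.2) with (1.3), we obtain $\hat x_n(\lambda)=P_n(\lambda)\hat u(\lambda)$. Convergence of $x_n$ to a fixed point thus forces $P_n(\lambda)\to0$. $\square$

## 4. Acceptable Parameters in $\ell^p$

Let $\Lambda(X)$ be the set of $\lambda\in\mathbb T\setminus\{1\}$ for which some nonzero $w\in X+\mathrm iX$ satisfies
$$\|\operatorname{Re}(c\lambda w)\|=\|\operatorname{Re}(cw)\|\qquad\text{for all }c\in\mathbb C.\tag{4.1}$$
These are the eigenvalues, other than $1$, of linear isometries of subspaces of $X$ of dimension at most two.

**Proposition 4.1** *Let $X$ satisfy (G). Parameters that are acceptable for $X$ satisfy*
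$$\sum_n\alpha_n=\infty\qquad\text{and}\qquad P_n(\lambda)\to0\quad\text{for all }\lambda\in\Lambda(X).\tag{4.2}$$
*If $X$ is strictly convex, then $\Sigma(T)\subset\Lambda(X)$ for every $T$. In that case, parameters satisfying (N) are acceptable for $X$ if and only if (4.2) holds.*

**Proof.** For $T=I$ we have $Qu=u$ and $x_n-u=\prod_{k<n}(1-\alpha_k)(x_0-u)$, so (H2) is necessary.

If (4.1) holds, then $T\operatorname{Re}(cw)=\operatorname{Re}(c\lambda w)$ defines a linear isometry of $\{\operatorname{Re}(cw):c\in\mathbb C\}$ whose only fixed point is $0$. With $x_0=0$ and $u=\operatorname{Re}(cw)$, we get $x_n=\operatorname{Re}(cP_n(\lambda)w)$. Taking $c=1$ and $c=\mathrm i$ shows that $P_n(\lambda)\to0$.

Now let $X$ be strictly convex, $a\in A$, $\lambda\ne1$ and $w=\hat a(\lambda)\ne0$. For $|c|\le1$, Lemma 2.5 shows that
$$b_c:=\lim_N\frac1N\sum_{k=0}^{N-1}\big(1+\operatorname{Re}(c\lambda^{-k})\big)T^ka=\hat a(1)+\operatorname{Re}(cw)$$
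belongs to $A$, and that $Tb_c=b_{c\lambda}$. Hence $\|b_{c\lambda}-b_0\|=\|b_c-b_0\|$, which gives (4.1). The last assertion follows from Theorem 3.3. $\square$

If $\lambda\neq1$ and $\lambda^N=1$, the vector $w=(1,\lambda,\dots,\lambda^{N-1},0,\dots)$ satisfies (4.1) in $\ell^p$. If $\lambda$ is not a root of unity, (4.1) has a solution exactly when $X$ contains a Euclidean plane isometrically. The space $\ell^p$ contains such a plane if and only if $p$ is an even integer [7]. Hence
$$\Lambda(\ell^p)=\begin{cases}\mathbb T\setminus\{1\},&p\text{ an even integer},\\ \{\text{roots of unity}\}\setminus\{1\},&\text{otherwise}.\end{cases}\tag{4.3}$$

To remove (N) in $\ell^p$, we shall verify (D) directly. We need the uniqueness theorem for $L^p$-norms in the following form.

**Lemma 4.2** ([13]; see also [11]) *Suppose that $p$ is not an even integer and that $f_1,\dots,f_n,g_1,\dots,g_n\in L^p(m)$ satisfy $\|\sum c_if_i\|=\|\sum c_ig_i\|$ for all real $c_i$. Then*
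$$\int\Phi(f_1,\dots,f_n)\,dm=\int\Phi(g_1,\dots,g_n)\,dm$$
*for every Borel function $\Phi\ge0$ on $\mathbb R^n$ such that $\Phi(tx)=|t|^p\Phi(x)$ for all $t\in\mathbb R$.*

Call a sequence $(Y_k)_{k\in\mathbb Z}$ *stationary* if $\|\sum c_kY_{k+1}\|=\|\sum c_kY_k\|$ for all finitely supported real $(c_k)$. In the next two lemmas we assume that $1<p<\infty$, that (N0) holds, and that
$$\text{if $p$ is an even integer, then }P_n(\lambda)\to0\text{ for all }\lambda\in\mathbb T\setminus\{1\}.\tag{4.4}$$

**Lemma 4.3** *Let $(Y_k)$ be stationary in $L^p(m)$, and let $w_k\in\ell^p$ be the restriction of $Y_k$ to a fixed countable set of atoms of mass one. Then $w_k=b_k+h_k$, where $(b_k)$ is almost periodic and*
$$\sup_{k\in\mathbb Z,\ \|\phi\|\le1}\ \sum_j\mu_n(j)|\langle h_{k+j},\phi\rangle|\to0.\tag{4.5}$$

**Proof.** We may assume that $m$ is $\sigma$-finite.

1. *$p$ is not an even integer.* For $0\ne\eta\in\mathbb R^{\mathbb Z}$, let $B(\eta)$ be the set of points $\omega$ at which $(Y_k(\omega))_k=g(\omega)\eta$ with $g(\omega)\ne0$. Put
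$$\mathfrak m(\eta)=\int_{B(\eta)}|g|^p\,dm,\qquad(\sigma\eta)_k=\eta_{k+1}.$$
Choose $k_0$ with $\eta_{k_0}\ne0$. For $N\ge|k_0|$, let $\Phi(x)=|x_{k_0}/\eta_{k_0}|^p$ on the line spanned by $(\eta_k)_{|k|\le N}$, and let $\Phi=0$ elsewhere. Apply Lemma 4.2 to $(Y_k)_{|k|\le N}$ and $(Y_{k+1})_{|k|\le N}$, and let $N\to\infty$. Dominated convergence gives
$$\mathfrak m(\sigma^{-1}\eta)=\mathfrak m(\eta).\tag{4.6}$$

Each coordinate $i$ of $\ell^p$ has a bounded path $(w_k(i))_{k\in\mathbb Z}$. Discard the coordinates with zero path. Put two of the others in the same class if the path of one is a multiple of a translate of the path of the other.

For a class $\mathcal C$ with representative path $\xi$, let $w_k^{\mathcal C}$ be the restriction of $w_k$ to $\mathcal C$, and put $\Omega_{\mathcal C}=\bigcup_{l\in\mathbb Z}B(\sigma^l\xi)$. These sets are disjoint for distinct classes, and $\Omega_{\mathcal C}$ contains the atoms in $\mathcal C$. By (4.6), the number $m_{\mathcal C}=\int_{\Omega_{\mathcal C}}|Y_k|^p\,dm$ does not depend on $k$. Moreover,
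$$\|w_k^{\mathcal C}\|^p\le m_{\mathcal C},\qquad\sum_{\mathcal C}m_{\mathcal C}\le\|Y_0\|^p.$$
Hence every subseries of $\sum_{\mathcal C}w_k^{\mathcal C}$ converges uniformly in $k$.

If $\sigma^l\xi=c\xi$ for some $l\ne0$, boundedness forces $c=\pm1$, so $(w_k^{\mathcal C})$ is periodic. Let $b_k$ be the sum over all such classes. This sequence is almost periodic.

For each other class, the sets $B(\sigma^l\xi)$ are pairwise disjoint. Since $\mathfrak m(\xi)\ge1$ and $m_{\mathcal C}=\mathfrak m(\xi)\sum_l|\xi_l|^p$, we have $\xi\in\ell^p(\mathbb Z)$. Also,
$$\Big\|\sum_jc_jw_j^{\mathcal C}\Big\|^p\le\mathfrak m(\xi)\sum_l\Big|\sum_jc_j\xi_{j+l}\Big|^p.$$
For any finitely supported $\xi'$, the last sum is at most $(\|c\|_p\|\xi'\|_1+\|c\|_1\|\xi-\xi'\|_p)^p$. It therefore tends to zero uniformly as $\|c\|_\infty\to0$ with $\|c\|_1\le1$. Take $c_{k+j}=\pm\mu_n(j)$ with arbitrary signs. Condition (N0) and the uniform convergence of the series over the classes give (4.5).

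2. *$p$ is an even integer.* Apply Lemma 2.6 to the isometry $Y_k\mapsto Y_{k+1}$ of the closed span of $(Y_k)$. We obtain a stationary sequence $(Z_k)$ such that $(Y_k-Z_k)$ is almost periodic and $N^{-1}\sum_{k=0}^{N-1}|\langle Z_k,\phi\rangle|\to0$ for all $\phi$. Let $h_k$ be the restriction of $Z_k$ to the given atoms.

By Fubini's theorem, $W_k=Z_k\otimes Z_k$ is stationary in $L^p(m\times m)$. Testing against product functionals shows that its Cesàro means tend weakly to zero. Hence $W_0$ lies in the closed span of the differences $W_k-W_{k+1}$. For $\|\phi\|\le1$,
$$\sum_j\mu_n(j)\langle Z_{k+j},\phi\rangle^2\le\Big\|\sum_j\mu_n(j)W_j\Big\|.$$
Write $R_n(z)=(1-z)P_n(z)=\sum_j r_n(j)z^j$. By the Cauchy-Schwarz inequality and stationarity, it now suffices to prove that $\|\sum_jr_n(j)W_j\|\to0$.

We use the classical transference argument. By (4.4), $|R_n|^2\to0$ boundedly and pointwise on $\mathbb T$, hence weakly in $C(\mathbb T)$. Given a subsequence and $\varepsilon>0$, Mazur's theorem provides a finite convex combination of its terms with $\sum_n\theta_n|R_n|^2\le\varepsilon$ on $\mathbb T$. For $f\in\ell^p(\mathbb Z)$, we then have
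$$\sum_n\theta_n\sum_k\Big|\sum_jr_n(j)f(k+j)\Big|^p\le2^{p-2}\varepsilon\sum_k|f(k)|^p.$$
Indeed, the case $p=2$ is Plancherel's theorem, the corresponding operator has norm at most $2$ for $p=\infty$, and the Riesz-Thorin theorem applies.

Let $d$ be the largest degree of the $R_n$ involved. Take $f(k)=W_k(\omega)$ for $0\le k<N+d$ and $f(k)=0$ otherwise. Integrate in $\omega$, divide by $N$ and let $N\to\infty$. This gives
$$\sum_n\theta_n\Big\|\sum_jr_n(j)W_j\Big\|^p\le2^{p-2}\varepsilon\|W_0\|^p.$$
Thus no subsequence of $\|\sum_jr_n(j)W_j\|$ is bounded away from zero. $\square$

**Lemma 4.4** *Under (N0) and (4.4), condition (D) holds for every nonexpansive self-mapping of a closed convex subset of $\ell^p$.*

**Proof.** We may assume that $C=C_0$ is bounded and, after a translation, that $T0=0$. Given $v\in C$, take $a$ from Lemma 2.7. Suppose that (D) fails for this $a$. Then there are $\varepsilon>0$, $n_s\to\infty$ and sets $E_s=E_\varepsilon(y^s,L_s)$ with $\inf_s\mu_{n_s}(E_s)>0$.

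1. *A configuration that occurs often.* For $j\in E_s$, define $y(s,j)\in C^{\mathbb Z}$ by
$$y_k(s,j)=T^{\max\{L_s-j+k,\,0\}}y^s.$$
For $y\in C^{\mathbb Z}$, let $\Gamma(y)$ consist of $y$ itself and the numbers $\|\sum c_ky_k\|$, indexed by the finitely supported rational sequences $(c_k)$. With the weak topology on $C$, these configurations lie in a compact metrizable product space.

After passing to a subsequence, the images of $\mu_{n_s}|_{E_s}$ under $j\mapsto\Gamma(y(s,j))$ converge weakly to a nonzero measure. Fix a point $\Gamma_0$ of its support, with first component $(w_k)$. For every open neighbourhood $\mathcal N$ of $\Gamma_0$, the sets $B_s(\mathcal N)=\{j\in E_s:\Gamma(y(s,j))\in\mathcal N\}$ satisfy
$$\liminf_s\mu_{n_s}(B_s(\mathcal N))>0.\tag{4.7}$$
By (N0), their cardinalities tend to infinity. A diagonal choice gives $j_s>j_s'$ in $E_s$ such that $L_s-j_s\to\infty$ and both $\Gamma(y(s,j_s))$ and $\Gamma(y(s,j_s'))$ tend to $\Gamma_0$.

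A weakly null sequence in $\ell^p$ is asymptotically disjoint from each fixed vector. Hence there are numbers $r_k\ge0$ such that, as $\Gamma(y)\to\Gamma_0$,
$$\|y_k-x\|\to\psi_k(x):=(\|w_k-x\|^p+r_k^p)^{1/p},\qquad x\in\ell^p.$$
Passing to the limit along $y(s,j_s)$, we obtain
$$\psi_0(a)\ge\psi_0(v)+\varepsilon\tag{4.8}$$
and $\psi_{k+l}(T^lw_k)\le\psi_k(w_k)$. The latter reads
$$\|w_{k+l}-T^lw_k\|^p\le r_k^p-r_{k+l}^p,\qquad l\ge0.\tag{4.9}$$
Thus $r_k$ decreases to a limit $r_\infty$, and $\varepsilon_k:=\sup_{l\ge0}\|w_{k+l}-T^lw_k\|\to0$ as $k\to\infty$.

2. *Stationarity.* An ultrapower of $\ell^p$ is a space $L^p(m)$ in which the original coordinates are atoms of mass one; restriction to these atoms is the weak limit map (see [12]). Let $Y_k$ and $Y_k'$ be the elements represented by $(y_k(s,j_s))_s$ and $(y_k(s,j_s'))_s$. Since both configurations tend to $\Gamma_0$, the assignment $Y_k\mapsto Y_k'$ extends to a linear isometry $U$.

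Let $\tilde T$ and $S$ be the nonexpansive mappings induced on the ultrapower of $C$ by $T$ and by $(T^{j_s-j_s'})_s$. The mappings $S$ and $U$ agree at $0$ and at every $Y_k$. By strict convexity, if they agree at two points, they agree on the segment joining them. So they agree on $F=\operatorname{conv}(\{0\}\cup\{Y_k:k\in\mathbb Z\})$.

Now $S$ is the composition of $\tilde T$ followed by a nonexpansive mapping. Hence $\tilde T$ is isometric on $F$, and therefore affine on $F$. Since $\tilde T0=0$ and $\tilde TY_k=Y_{k+1}$, the sequence $(Y_k)$ is stationary. Lemma 4.3 gives a decomposition $w_k=b_k+h_k$.

3. *The point $w_0$ is almost periodic.* Fix $0\le i\le k$ and $\eta>0$. Choose $\mathcal N$ so that $\Gamma(y)\in\mathcal N$ implies
$$\|y_k-w_k\|\le r_k+\eta,\qquad\|y_i-b_i\|\ge\psi_i(b_i)-\eta.$$
By almost periodicity, $\mathbb Z$ can be partitioned into finitely many sets such that $\|b_{i+j-j'}-b_i\|\le\eta$ whenever $j$ and $j'$ belong to the same set. By (4.7), for large $s$ there is a subset $B_s$ of $B_s(\mathcal N)$, contained in one of these sets, with $\mu_{n_s}(B_s)$ bounded away from zero.

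Put $j_0=\min B_s$. For $j\in B_s$ with $j\ge j_0+k$, we have $y_i(s,j_0)=T^{j-j_0+i-k}y_k(s,j)$. Hence $\|y_i(s,j_0)-w_{i+j-j_0}\|\le r_k+\eta+\varepsilon_k$, and so
$$\|y_i(s,j_0)-b_i-h_{i+j-j_0}\|\le r_k+\varepsilon_k+2\eta.$$
Average over these $j$ with weights proportional to $\mu_{n_s}(j)$. At most $k$ indices of $B_s$ are omitted, and their mass tends to zero by (N0). By (4.5), the average of the $h_{i+j-j_0}$ tends to zero in norm. Therefore $\psi_i(b_i)\le r_k+\varepsilon_k+3\eta$.

Letting $\eta\to0$ and then $k\to\infty$, we obtain
$$\|h_i\|^p+r_i^p\le r_\infty^p.$$
Since $r_i\ge r_\infty$, it follows that $h_i=0$ and $r_i=r_\infty$ for all $i\ge0$. By (4.9), $T^iw_0=w_i=b_i$ for $i\ge0$. Thus $w_0\in A$.

The last assertion of Lemma 2.7 now gives $\|w_0-a\|\le\|w_0-v\|$. Hence $\psi_0(a)\le\psi_0(v)$, contrary to (4.8). $\square$

**Theorem 4.5** *Let $1<p<\infty$. Let $\alpha_n\in[0,1)$ and $\beta_n,\gamma_n\in[0,1]$ be arbitrary sequences with $\alpha_n+\beta_n+\gamma_n=1$.*

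(i) *If $p$ is not an even integer, the parameters are acceptable for $\ell^p$ if and only if $\sum\alpha_n=\infty$ and $P_n(\lambda)\to0$ for every root of unity $\lambda\ne1$. Equivalently, $\mu_n(i+N\mathbb Z)\to1/N$ for all $N\ge1$ and $i\in\mathbb Z$.*

(ii) *If $p$ is an even integer, the parameters are acceptable for $\ell^p$ if and only if $\sum\alpha_n=\infty$ and $P_n(\lambda)\to0$ for every $\lambda\in\mathbb T\setminus\{1\}$.*

(iii) *If $p$ is not an even integer, Theorem 3.3 holds in $\ell^p$ with (N) replaced by (N0).*

**Proof.** Part (iii) follows from Lemma 4.4 and the last sentence of Theorem 3.3. Necessity in (i) and (ii) follows from Proposition 4.1 and (4.3). The formula
$$\mu_n(i+N\mathbb Z)=\frac1N\sum_{\lambda^N=1}\lambda^{-i}P_n(\lambda)$$
proves that the two conditions in (i) are equivalent, since (H2) means that $P_n(1)\to1$.

Assume the condition in (i) or (ii). The same formula gives $\limsup_n\max_j\mu_n(j)\le1/N$ for every $N$, so (N0) holds. Lemma 4.4 gives (D). By Proposition 4.1 and (4.3), condition (3.2) holds for every $T$. Theorem 3.3 therefore yields $x_n\to Qu$. $\square$

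For the algorithm (1.1), the answer is the same if acceptability only requires convergence to some fixed point, as in Halpern's definition. Indeed, the isometries obtained from (4.1) have a single fixed point, and (H2) is forced by $T=-I$ and $u=0$.

**Example 4.6** Let $\beta_n=0$ and $\alpha_n=(2+\cos n)/(n+4)$. None of (L1), (W1), (X1) holds. For $\lambda\in\mathbb T$, the numbers $\zeta_n=\lambda^{1-n}P_n(\lambda)$ satisfy
$$\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n\lambda^{-n}.$$
If $\lambda\notin\{1,e^{\mathrm i},e^{-\mathrm i}\}$, the series $t_n=\sum_{k\ge n}\alpha_k\lambda^{-k}$ converges by Dirichlet's test. Then
$$\zeta_{n+1}+t_{n+1}=(1-\alpha_n)(\zeta_n+t_n)+\alpha_nt_n,$$
and Lemma 2.2 gives $P_n(\lambda)\to0$. If $\lambda=e^{\pm\mathrm i}$, then
$$\zeta_{2n}-\zeta_n+\sum_{k=n}^{2n-1}\alpha_k\zeta_k=\sum_{k=n}^{2n-1}\alpha_k\lambda^{-k}\to\tfrac12\log2,$$
so $P_n(\lambda)\not\to0$.

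Since $e^{\pm\mathrm i}$ are not roots of unity, these parameters are acceptable for $\ell^p$ exactly when $p$ is not an even integer. They also satisfy (N), by Lemma 3.1(b). Hence, in every uniformly smooth space, they give strong convergence for each nonexpansive $T$ with a fixed point and with $e^{\pm\mathrm i}\notin\Sigma(T)$.

For parameters that fail (N), we do not decide acceptability in general uniformly smooth spaces, in particular in $L^p[0,1]$ with $p\ne2$.
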